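\documentclass[12pt]{article}
\usepackage[margin=.88in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{From Reverse Gaps to an Optimal Separation between Polynomial-Time and Semidefinite Norm Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
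\maketitle

\begin{abstract}
We construct explicit norms that can be evaluated in polynomial time, but that semidefinite programs approximate essentially no better than a single ellipsoid does. For every fixed $\varepsilon\in(0,1/2)$ and all large $p$, we give a polynomial-time computable norm on $\R^p$ relative to which every norm with a semidefinite representation of size $\exp(p^{\varepsilon^2/200})$ has distortion at least $p^{1/2-\varepsilon}$. The result is unconditional and also holds for the dual norm. The exponent $1/2$ is optimal by John's theorem.

The separation comes from a reverse detection--estimation gap. A linear matroid on a finite plane first gives a gap of order $p^{1/4-\varepsilon}$ between random words and Reed--Solomon codewords. We then amplify this gap by combining the matroid constraints with a moment relaxation and projecting onto the coordinates of a near-optimal small-bias code. The resulting testing problem has a reverse gap of $p^{1/2-\varepsilon}$ and a low-degree likelihood ratio identically equal to one, although its norm is easy to compute. A low-degree reverse gap can therefore overestimate the optimal polynomial-time distortion by essentially the largest possible factor.
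\end{abstract}

\section{Introduction}\label{sec:intro}

{\it Semidefinite programming} is the standard tool for approximating a norm. Let $\|\cdot\|$ be a norm on $\R^p$. We say that $f:\R^p\to\R_+$ has distortion at most $\gamma$ if, after multiplication by a positive constant,
\[
\|z\|\le f(z)\le\gamma\|z\|,\qquad z\in\R^p.
\]
By the theorem of \citet{john}, some Euclidean norm always has distortion at most $\sqrt p$, and its unit ball is described by one linear matrix inequality of size $p+1$. For the familiar tractable norms, small semidefinite programs do far better, often with distortion one. This paper asks whether that is a general phenomenon: if a norm can be evaluated in polynomial time, must some semidefinite program of moderate size approximate it well?

The question is closely tied to {\it reverse detection--estimation gaps}. Suppose that a parameter $\mu$ is zero under a null law, satisfies $\|\mu\|\ge s_p$ under an alternative law, and can be estimated efficiently with error at most $r_p$ under both. \citet{thz} showed that if the two laws are computationally hard to distinguish, then efficient approximators cannot have distortion $o(s_p/r_p)$. In their tensor applications, the evidence for hardness is a bound on the low-degree likelihood ratio. We call a gap supported by such a bound a \emph{low-degree reverse gap}. Their paper ends by asking when the ratio $s_p/r_p$ predicts the optimal polynomial-time distortion.

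We show that a low-degree reverse gap can be maximal, and can bind every semidefinite program of subexponential size, for a norm that is computable in polynomial time.

\subsection{Main contributions}

\paragraph{An optimal separation.}
Our main result is Theorem~\ref{thm_main}. For every fixed $\varepsilon\in(0,1/2)$ and all large $p$, it provides an explicit norm on $\R^p$ with two properties. A deterministic algorithm evaluates the norm and its dual to any prescribed accuracy in polynomial time, with an exponent that does not depend on $\varepsilon$. On the other hand, every semidefinite approximator of size at most $\exp(p^{\varepsilon^2/200})$, for either of the two norms, has distortion
\[
\gamma\ge p^{1/2-\varepsilon}.
\]
The semidefinite programs may be nonuniform and may have arbitrary real coefficients. Letting $\varepsilon$ tend to zero gives one polynomial-time family of norms with distortion $p^{1/2-o(1)}$ against all semidefinite programs of quasi-polynomial size. Thus convex optimization by the ellipsoid method cannot be simulated by semidefinite representations, even in the coarsest approximate sense.

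\paragraph{A maximal reverse gap without hardness.}
The same norm carries a reverse gap of size $p^{1/2-\varepsilon}$. The null law is uniform on a Boolean cube, the estimator is a polynomial of degree $O(\log p)$, and the low-degree likelihood ratio equals one up to degree $p^{\varepsilon^2/200}$. Any general principle that passes from low-degree reverse gaps to polynomial-time hardness must therefore assume more than a large gap and a convex target functional. This does not contradict the conjectures of \citet{thz}, which concern two specific tensor models.

\paragraph{A matroid norm and its amplification.}
Our starting point is the norm associated with an explicit linear matroid on $p$ elements. Its dual is computed by the greedy algorithm, yet its semidefinite distortion is $p^{1/4-\varepsilon}$ (Theorem~\ref{thm_matroid}). This follows quickly from polynomial interpolation and a bounded-independence lower bound (Theorem~\ref{thm_framework}).

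The principal new step is the passage from $1/4$ to $1/2$. Tensor powers multiply the gap and the dimension at the same rate, so they leave the exponent unchanged. We keep only a very sparse set of coordinates of the tensor power, chosen so that the distance of the corresponding code has a short spectral proof. That proof remains valid on a tractable convex relaxation, so the projection preserves both the gap and computability.

\subsection{Related literature}

\paragraph{Extended formulations.}
Lower bounds for lifts of convex sets originate with \citet{yannakakis}; the conic theory is developed by \citet{gpt}. \citet{lrs} proved the first superpolynomial semidefinite lower bounds for explicit polytopes. Recently, \citet{kotharilin} obtained exponential lower bounds for semidefinite relaxations of constraint satisfaction problems, and \citet{boundedindep} derives exponential lower bounds for linear and semidefinite formulations and their approximations from bounded independence. Theorem~\ref{thm_framework} is a result of this kind, and we do not claim the underlying principle as new. We include a complete proof of the version needed here, which allows nonlinear estimators and a vanishing noise rate.

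\paragraph{Tractable convex sets without small lifts.}
The best-known example is the matching polytope. It requires exponential size for linear lifts \citep{rothvossmatching} and for semidefinite lifts \citep{openai}. However, it has polynomial-size linear approximations within every fixed factor greater than one; see \citet{braunpokutta}. Counting arguments produce matroid polytopes without small linear lifts \citep{rothvossmatroid} and matroids whose rank functions have no short approximate description \citep{balcanharvey}, but they do not supply polynomial-time rank oracles. We are not aware of an earlier polynomial-time norm whose semidefinite distortion is close to $\sqrt p$.

\paragraph{Limits of the low-degree heuristic.}
The low-degree method is described by \citet{hopkins} and \citet{kwb}. Algebraic codes were used to construct counterexamples to it by \citet{holmgrenwein} and, through list decoding, by \citet{buhai}. Our testing problem is of the same type, and the interpolation argument behind our matroid is that of \citet{sudan}. The use of matroid polytopes to detect subspaces containing too many points appears in \citet{hardtmoitra}. The additional requirement here is that the distinguishing statistic be a norm, with a gap nearly as large as the square root of its dimension.

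\subsection{Notation}

We write $\mathbb S_+^R$ for the cone of positive semidefinite $R\times R$ matrices and $\|\cdot\|_F$ for the Frobenius norm. The degree of a function on $\{\pm1\}^n$ is the degree of its multilinear expansion. We write $g_{=j}$ for its homogeneous part of degree $j$ and $g_{\le D}$ for its truncation at degree $D$. For a scalar or matrix-valued $g$, let $\|g\|_{L^r}=(\E\|g(x)\|_F^r)^{1/r}$ with $x$ uniform.

The noise operator is $T_\theta g=\sum_j\theta^jg_{=j}$. For $\theta\in[0,1]$, it averages $g$ after flipping each bit independently with probability $(1-\theta)/2$. A law on $\{\pm1\}^n$ is $k$-wise independent if any $k$ bits are independent and uniform. Equivalently, its likelihood ratio $L$ with respect to the uniform law satisfies $L_{\le k}=1$. Logarithms without a subscript are natural.

\subsection{Organization}

Section~\ref{sec:matroid} presents the matroid example and the reduction from reverse gaps to semidefinite lower bounds. Section~\ref{sec:main} constructs the amplified norm and proves the main theorem. Section~\ref{sec:discussion} discusses open questions. The appendices contain a matrix smoothing lemma and the remaining proofs.

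\section{Motivating Example and the General Framework}\label{sec:matroid}

\subsection{Semidefinite approximators}

\begin{definition}[Semidefinite norm]\label{def_lift}
A compact convex set $K\subset\R^p$ has a \emph{semidefinite lift of size $R$} if $K=\pi(\mathcal A\cap\mathbb S_+^R)$ for an affine subspace $\mathcal A$ and an affine map $\pi$. A norm is \emph{semidefinite of size $R$} if its unit ball has such a lift.
\end{definition}

If a norm is semidefinite of size $R$, then its dual is semidefinite of size at most $R+1$ \citep[Section~2]{gpt}. The definition therefore also covers relaxations in which the input is the objective and the feasible set depends only on the dimension. Linear programs, second-order cone programs, and the usual sum-of-squares relaxations of tensor norms are examples.

\subsection{A reverse detection--estimation gap for a matroid norm}\label{subsec:matroid_gap}

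Let $q\ge4$ be a power of four, and put $\F=\F_q$, $h=\sqrt q$, and $\ell=\log_2q$. Associate with each point $(a,u)\in\F^2$ the vector
\[
(a^iu^j)_{0\le i,j<h}\in\F^{q},
\]
and let $\rk(S)$ be the rank of the vectors associated with $S\subseteq\F^2$. None of these vectors is zero. For $y\in\R^{\F^2}$, define
\begin{equation}\label{eq_matroid_norm}
\|y\|_M:=\max_{\emptyset\ne S\subseteq\F^2}\frac1{\rk(S)}\sum_{e\in S}|y_e|.
\end{equation}
By the theorem of \citet{edmonds}, the nonnegative part of the unit ball is the convex hull $P_M$ of the indicator vectors of independent sets. The dual norm of $w$ is thus the largest total weight of an independent set under the weights $|w_e|$, which the greedy algorithm computes exactly.

The observation is a word $x=(x_a)_{a\in\F}\in\F^{\F}$. Fixing a basis of $\F$ over $\F_2$ identifies $x$ with a point of $\{\pm1\}^{q\ell}$. Under the null law $\QQ$, the word is uniform. Under the alternative law $\PP$, it is uniform on the Reed--Solomon code
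\[
\mathcal C_k=\{(c(a))_{a\in\F}:c\in\F[X],\ \deg c<k\},\qquad 1\le k\le q.
\]
Any $k$ symbols of a uniform codeword are independent and uniform, so $\PP$ is $k$-wise independent. Let $\gr(x)=\{(a,x_a):a\in\F\}$, and let $y(x)$ be the indicator vector of $\gr(x)$. Each coordinate of $y$ has degree $\ell$ in the bits.

\begin{proposition}[Matroid reverse gap]\label{prop_matroid}
Under the null,
\[
\E_\QQ\|y\|_M\le3,\qquad
\E_\QQ\|y\|_M^2\le16,\qquad
\QQ(\|y\|_M>3)\le e^{-h/3}.
\]
Every $c\in\mathcal C_k$ satisfies $\rk(\gr(c))\le hk$, and hence $\|y(c)\|_M\ge h/k$.
\end{proposition}

The proof is in Section~\ref{sec_proof_matroid}. The norm lives in dimension $p=q^2$, so the gap is of order $p^{1/4}/k$.

\subsection{The general reduction}

The next theorem converts such a gap into a semidefinite lower bound without a hardness assumption. It requires the signal to survive a small amount of noise.

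\begin{theorem}[Reduction to semidefinite lower bounds]\label{thm_framework}
There is a universal constant $C_0$ with the following property. Let $\QQ$ be uniform on $\{\pm1\}^n$, let $\PP$ be $k$-wise independent, and let $\widehat\mu:\{\pm1\}^n\to\R^p$ have degree at most $k/2$. Let $\theta\in(0,1)$, and let $f$ be a semidefinite norm of size $R$, where
\begin{equation}\label{eq_size_condition}
k\ge C_0\left(\frac{\log(2R)}{1-\theta}\right)^5.
\end{equation}
Then
\begin{equation}\label{eq_framework}
\E_\PP f(T_\theta\widehat\mu)\le2\bigl(\E_\QQ f(\widehat\mu)^2\bigr)^{1/2}.
\end{equation}
Consequently, if a norm satisfies $\E_\PP\|T_\theta\widehat\mu\|\ge s$ and $\E_\QQ\|\widehat\mu\|^2\le r^2$, then $f$ has distortion at least $s/(2r)$ relative to it.
\end{theorem}

\begin{proof}
Write the unit ball of $f$ as $\pi(\mathcal A\cap\mathbb S_+^R)$. Put $a(x)=f(\widehat\mu(x))$, and choose $X(x)\in\mathcal A\cap\mathbb S_+^R$ with
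\[
a(x)\,\pi(X(x))=\widehat\mu(x).
\]

We first rescale the lift, in the spirit of \citet{bdp}. Regard the matrices $X(x)$ as operators on the sum of their ranges, and let $\overline X$ maximize the determinant over their convex hull. Then $\overline X$ is positive definite on that space, and first-order optimality gives $\tr(\overline X^{-1}X(x))\le R$ for every $x$. Hence
\[
A(x):=a(x)\,\overline X^{-1/2}X(x)\overline X^{-1/2}
\]
is positive semidefinite and satisfies $\|A\|_{L^2}\le R\|a\|_{L^2}$.

By Lemma~\ref{lem_smoothing} and \eqref{eq_size_condition}, there is a function $S$ of degree at most $k/2$, with positive semidefinite values, such that $\|T_\theta A-S\|_{L^2}\le\|a\|_{L^2}/2$. Define
\[
\mathcal Pg=(T_\theta g)_{\le k/2},\qquad e(x)=\|\mathcal PA(x)-S(x)\|_F.
\]
Truncation is an orthogonal projection that fixes $S$, so $\|e\|_{L^2}\le\|a\|_{L^2}/2$.

Fix $x$. Since $\mathcal PA(x)\succeq-e(x)I$, the matrix
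\[
Z=\mathcal P[aX](x)+e(x)\overline X
\]
is positive semidefinite. It is a linear combination of points of $\mathcal A$ whose coefficients sum to $u=\mathcal Pa(x)+e(x)$. For every $v>\max\{0,-u\}$, it follows that $(Z+v\overline X)/(u+v)\in\mathcal A\cap\mathbb S_+^R$. Applying $\pi$ and using $\mathcal P\widehat\mu=T_\theta\widehat\mu$ gives
\[
f\bigl(T_\theta\widehat\mu(x)+(e(x)+v)\pi(\overline X)\bigr)\le u+v.
\]
Because $f(\pi(\overline X))\le1$, letting $v$ decrease to $\max\{0,-u\}$ yields
\[
f(T_\theta\widehat\mu(x))\le|u|+e(x)\le|\mathcal Pa(x)|+2e(x).
\]
Both $(\mathcal Pa)^2$ and $e^2$ have degree at most $k$, so each has the same mean under $\PP$ as under $\QQ$. By the Cauchy--Schwarz inequality,
\[
\E_\PP f(T_\theta\widehat\mu)\le\|\mathcal Pa\|_{L^2}+2\|e\|_{L^2}\le2\|a\|_{L^2},
\]
which is \eqref{eq_framework}. If $\|\cdot\|\le f\le\gamma\|\cdot\|$, this gives $s\le2\gamma r$.
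\end{proof}

\subsection{Semidefinite lower bound for the matroid norm}

\begin{theorem}[Matroid norm lower bound]\label{thm_matroid}
There is a universal constant $c_0>0$ such that, for $p=q^2$ and $1\le k\le q$, every semidefinite norm of size $R$ with $\log(2R)\le c_0k^{1/5}/\ell$ has distortion at least $p^{1/4}/(16k)$ relative to $\|\cdot\|_M$.
\end{theorem}

\begin{proof}
Take $\theta=1-1/\ell$. For small $c_0$, the assumption on $R$ implies both \eqref{eq_size_condition} and $\ell\le k/2$. The noise leaves a given symbol unchanged with probability $(1-1/(2\ell))^\ell\ge1/2$. For $c\in\mathcal C_k$, the vector $T_\theta y(c)$ therefore has mass at least $q/2$ on $\gr(c)$. Proposition~\ref{prop_matroid} gives $\|T_\theta y(c)\|_M\ge h/(2k)$. Apply Theorem~\ref{thm_framework} with $s=h/(2k)$ and $r=4$.
\end{proof}

\begin{corollary}[Matroid polytope lower bound]\label{cor_matroid}
Fix $\varepsilon\in(0,1/4)$, and let $p=q^2$ be sufficiently large. If $P_M\subseteq K\subseteq\gamma P_M$ and $K$ has a semidefinite lift of size at most $\exp(p^{\varepsilon/6})$, then $\gamma\ge p^{1/4-\varepsilon}$.
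\end{corollary}

Indeed, the set of vectors $z$ such that $|z|\le y$ coordinatewise for some $y\in K$ is the unit ball of a norm with distortion at most $\gamma$. Describing it adds $2p$ to the size of the lift. Theorem~\ref{thm_matroid} with $k=\lfloor p^\varepsilon/16\rfloor$ then applies.

\section{A Polynomial-Time Norm with a Maximal Reverse Gap}\label{sec:main}

We keep the testing problem of Section~\ref{subsec:matroid_gap} and change the estimator and the norm. Let $b\ge2$ be an integer, let $k\ge2$ be a power of two, and set
\[
q=k^4,\qquad h=k^2,\qquad \ell=\log_2q,\qquad t=b^2,\qquad \lambda=\frac{5hk}{q}=\frac5k.
\]
Throughout this section, the dimension $p$ satisfies
\begin{equation}\label{eq_parameters}
p\ge p_0(k,b):=k^{8b}(b\ell k)^{2t},\qquad k\ge3\log p.
\end{equation}
These conditions imply $k\ge4t\ge16$, and in particular $\lambda<1$. The signal scale will be
\begin{equation}\label{eq_signal}
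s_p:=\frac{k^{t-b}}{10^t}.
\end{equation}

\subsection{The estimator and the norm}\label{subsec:construction}

Let $\psi(u)=(-1)^{\operatorname{Tr}u}$, where $\operatorname{Tr}:\F\to\F_2$ is the field trace. For $v=(a,j)\in\F^2$, define
\[
\chi_v(x)=\psi(jx_a).
\]
The coordinates of our estimator are products of $t$ such characters, selected by a walk. The walk is a simplified form of the wide replacement walk of \citet{tashma}.

Let $\Gamma=(\F^2)^b$, viewed as the additive group $\F_2^{2b\ell}$. For $g\in\Gamma$ and an integer $i$, write $g[i]\in\F^2$ for the coordinate of $g$ with index $i$ modulo $b$. A multiset is $\lambda$-biased if every nontrivial character has mean at most $\lambda$ in absolute value on it. \citet{aghp} construct a $\lambda$-biased multiset in $\F_2^N$ of size at most $(2N/\lambda)^2$, deterministically and in time polynomial in $N/\lambda$. Fix such a multiset $H$ in $\Gamma$, so that $|H|\le(b\ell k)^2$.

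An element $w=(g_1,d_1,\ldots,d_{t-1})$ of $\mathcal W=\Gamma\times H^{t-1}$ determines a walk through $g_{i+1}=g_i+d_i$. Define
\begin{equation}\label{eq_estimator}
\widehat\mu_w(x):=\prod_{i=1}^t\chi_{g_i[i]}(x),\qquad w\in\mathcal W.
\end{equation}
We have $|\mathcal W|\le p_0(k,b)\le p$, and we pad $\widehat\mu(x)$ with zeros to obtain a vector in $\R^p$. Each $\widehat\mu_w$ is a parity of at most $t\ell$ bits, and $t\ell=O(\log p)$ by \eqref{eq_parameters}.

We next define the norm. Let $\mathcal F_j$ be the span of the real functions of $x$ that depend on at most $j$ of its $q$ symbols. A \emph{cylinder} is a set of words specified by fixing some symbols, possibly none, and $I_\sigma$ denotes the indicator of a cylinder $\sigma$. Let $\mathcal L$ be the set of linear functionals $\Lambda:\mathcal F_{2t}\to\R$ with $\Lambda(1)=1$ that satisfy the following conditions.
\begin{itemize}[leftmargin=1.8em]
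\item \textbf{Positivity:}
\begin{equation}\label{eq_positivity}
\Lambda(g^2)\ge0\qquad\text{for every }g\in\mathcal F_t.
\end{equation}
\item \textbf{Conditional rank constraints:} for every cylinder $\sigma$ fixing at most $2t-1$ symbols and every $S\subseteq\F^2$,
\begin{equation}\label{eq_rank_constraints}
\Lambda(I_\sigma)\ge0,\qquad
\Lambda\bigl(I_\sigma\cdot|\gr(x)\cap S|\bigr)\le5\rk(S)\,\Lambda(I_\sigma).
\end{equation}
\end{itemize}
Multiplying constraints by cylinder indicators and imposing positivity on squares are the standard lift-and-project operations \citep{sheraliadams,lovaszschrijver,lasserre}. Applying $\Lambda$ coordinatewise, put
\begin{equation}\label{eq_ball}
K=\{\Lambda(\widehat\mu):\Lambda\in\mathcal L\},\qquad
B=\conv\bigl(K\cup(-K)\cup[-1/p,1/p]^p\bigr).
\end{equation}

\begin{proposition}[Polynomial-time evaluation]\label{prop_computable}
The set $B$ is the unit ball of a norm $\|\cdot\|_B$. A deterministic algorithm, given $(k,b,p)$, a rational vector $z$, and a rational $\delta\in(0,1)$, computes $\|z\|_B$ and its dual norm to additive error $\delta$. Its running time is bounded by a fixed polynomial in $p$ and the encoding lengths of $z$ and $\delta$.
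\end{proposition}

The proof is in Section~\ref{sec_proof_computable}. Although \eqref{eq_rank_constraints} contains exponentially many inequalities, they can be checked by submodular minimization.

\subsection{The reverse detection--estimation gap}

For a codeword $c\in\mathcal C_k$, consider the linear functional
\[
L_c(z):=\frac1{|\mathcal W|}\sum_{w\in\mathcal W}\widehat\mu_w(c)\,z_w.
\]
The key estimate says that $L_c$ is small on the whole relaxation, and not only at the points $\widehat\mu(x)$ that come from typical words.

\begin{proposition}[Amplification]\label{prop_amplification}
For every $c\in\mathcal C_k$ and every $\Lambda\in\mathcal L$,
\[
|L_c(\Lambda(\widehat\mu))|\le2^{t-1}\lambda^{t-b}\le s_p^{-1}.
\]
\end{proposition}

The proof is in Section~\ref{sec_proof_amplification}. Each step of the walk multiplies the dimension by about $\lambda^{-2}$, and all but at most $b$ of the $b^2$ steps reduce the correlation by a factor $\lambda$. This is the source of the exponent $1/2$.

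\begin{proposition}[Amplified reverse gap]\label{prop_gap}
Let $\theta=1-1/(2t\ell)$. Then
\[
\QQ(\|\widehat\mu\|_B>1)\le e^{-k^2/3},\qquad
\E_\QQ\|\widehat\mu\|_B^2\le2,
\]
and every $c\in\mathcal C_k$ satisfies
\[
\|\widehat\mu(c)\|_B\ge s_p,\qquad
\|T_\theta\widehat\mu(c)\|_B\ge s_p/2.
\]
\end{proposition}

\begin{proof}
If $\|y(x)\|_M\le5$, then evaluation at $x$ belongs to $\mathcal L$, and hence $\widehat\mu(x)\in B$. Proposition~\ref{prop_matroid} gives the probability bound. Since $B$ contains $[-1/p,1/p]^p$, we always have $\|\widehat\mu(x)\|_B\le p$. Thus $\E_\QQ\|\widehat\mu\|_B^2\le1+p^2e^{-k^2/3}\le2$ by \eqref{eq_parameters}.

On $[-1/p,1/p]^p$ we have $|L_c|\le1/p\le1/s_p$. Together with Proposition~\ref{prop_amplification}, this shows that $\|z\|_B\ge s_pL_c(z)$ for every $z$. Clearly $L_c(\widehat\mu(c))=1$. Each $\widehat\mu_w$ is an eigenfunction of $T_\theta$ with eigenvalue at least $\theta^{t\ell}\ge1/2$, so $L_c(T_\theta\widehat\mu(c))\ge1/2$.
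\end{proof}

To place this in the framework of \citet{thz}, take $\mu=0$ under the null and $\mu=\widehat\mu(c)$ when the codeword $c$ is drawn. The estimation radius is then $r_p=1$, the separation is $s_p$, and the likelihood ratio $L=d\PP/d\QQ$ satisfies $L_{\le k}=1$.

\subsection{The optimal separation}

\begin{theorem}[Polynomial-time versus semidefinite approximation]\label{thm_main}
Fix $\varepsilon\in(0,1/2)$. For every sufficiently large $p$, there is an explicit norm $\|\cdot\|_B$ on $\R^p$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The norm and its dual can be evaluated to any prescribed accuracy by a uniform deterministic polynomial-time algorithm. The degree of the polynomial does not depend on $\varepsilon$.
\item Every semidefinite norm of size at most $\exp(p^{\varepsilon^2/200})$ has distortion at least $p^{1/2-\varepsilon}$ relative to $\|\cdot\|_B$, and also relative to its dual.
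\item The norm has a reverse gap $s_p/r_p\ge p^{1/2-\varepsilon}$ for a testing problem with $L_{\le D}=1$ for all $D\le p^{\varepsilon^2/200}$.
\end{enumerate}
Moreover, there is a single family of norms satisfying (i) for which every semidefinite norm of size at most $\exp(\exp(\sqrt{\log p}/11))$ has distortion at least $p^{1/2-o(1)}$.
\end{theorem}

\begin{proof}
First let $(k,b,p)$ satisfy \eqref{eq_parameters}, and take $\theta=1-1/(2t\ell)$. For a small universal constant $c_1>0$, the condition
\begin{equation}\label{eq_explicit_size}
\log(2R)\le c_1\frac{k^{1/5}}{t\ell}
\end{equation}
implies both \eqref{eq_size_condition} and $t\ell\le k/2$. Theorem~\ref{thm_framework} and Proposition~\ref{prop_gap}, with $s=s_p/2$ and $r=2$, show that every semidefinite norm whose size satisfies \eqref{eq_explicit_size} has distortion at least $s_p/8$.

Given $b$ and $p$, let $k$ be the largest power of two with $p_0(k,b)\le p$. Then
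\begin{equation}\label{eq_log_p}
\log p=(2b^2+8b)\log k+O\bigl(b^2\log(b\ell)\bigr).
\end{equation}
For fixed $\varepsilon$, take $b=\lceil5/(2\varepsilon)\rceil\le3/\varepsilon$. Equation~\eqref{eq_log_p} gives $k=p^{1/(2b^2+8b)-o(1)}$, so \eqref{eq_parameters} holds for large $p$. By \eqref{eq_signal},
\[
\frac{\log s_p}{\log p}\longrightarrow\frac{b^2-b}{2b^2+8b}=\frac12-\frac5{2b+8}>\frac12-\varepsilon.
\]
Also $5(2b^2+8b)\le150/\varepsilon^2$, so the right-hand side of \eqref{eq_explicit_size} is at least $p^{\varepsilon^2/150-o(1)}$. This proves (ii) for $\|\cdot\|_B$. Dualization preserves distortion and increases the size by at most one, so (ii) also holds for the dual norm. Part (i) is Proposition~\ref{prop_computable}, and (iii) follows from Proposition~\ref{prop_gap}.

For the last assertion, take $b=\lfloor(\log p)^{1/4}\rfloor$. Now \eqref{eq_log_p} gives $\log k=(1/2+o(1))\sqrt{\log p}$. Hence \eqref{eq_parameters} holds for large $p$, we have $s_p=p^{1/2-o(1)}$, and the right-hand side of \eqref{eq_explicit_size} is $\exp((1/10+o(1))\sqrt{\log p})$.
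\end{proof}

\begin{remark}[Optimality]
John's ellipsoid is a semidefinite approximator of size $p+1$ and distortion at most $\sqrt p$, so the exponent in (ii) cannot be improved. Applying Theorem~\ref{thm_framework} to that ellipsoid also shows that $s/r\le2\sqrt p$ for every norm, whenever the hypotheses of that theorem hold with $R=p+1$. The reverse gap constructed here is maximal in this sense, up to the factor $p^\varepsilon$.
\end{remark}

\begin{remark}[Polynomial approximators]
The same norm resists the polynomial approximators studied by \citet{barvinok}. Suppose that $F$ is a form of degree $d\le k/(t\ell)$ with $\|z\|_B^d\le F(z)\le\gamma^d\|z\|_B^d$. Since $F(\widehat\mu)$ has degree at most $k$,
\[
s_p^d\le\E_\PP F(\widehat\mu)=\E_\QQ F(\widehat\mu)\le\gamma^d\bigl(1+p^de^{-k^2/3}\bigr)\le2\gamma^d.
\]
Thus $\gamma\ge s_p/2$.
\end{remark}

\subsection{Connection with the literature}

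\citet{tashma} used wide replacement walks to construct binary codes of bias $\beta$ whose length is proportional to $\beta^{-2-o(1)}$. The bias estimate underlying Proposition~\ref{prop_amplification}, for an actual word $x$, is a special case of his method. Our version is simpler because the factor $|\Gamma|$ is affordable, which lets us dispense with the outer expander. Sum-of-squares relaxations were applied to the decoding of these codes by \citet{jqst}.

The code plays a different role here. The obvious norm to associate with it involves $\max_c|L_c(z)|$. Evaluating that quantity for arbitrary $z$ would amount to decoding at correlation about $p^{-1/2+\varepsilon}$, and we make no claim to do so. The definition \eqref{eq_ball} avoids this problem. It requires only that the bias estimate remain valid for functionals satisfying \eqref{eq_positivity}. The algebraic step is confined to \eqref{eq_rank_constraints}, which is imposed before the projection.

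\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm_main} shows that polynomial-time computability of a norm gives essentially no guarantee about its semidefinite approximability. It also shows that a low-degree reverse gap can be the correct prediction for semidefinite programs while being wrong by a factor $p^{1/2-\varepsilon}$ for polynomial-time algorithms.

Several questions remain. We have not optimized the size exponent $\varepsilon^2/200$, and we do not know whether some polynomial-time norm has distortion close to $\sqrt{p/\log R}$ at every size $R$. Our null model is discrete and our estimator is nonlinear. It would be interesting to know whether a polynomial separation can occur for the observation itself under additive Gaussian noise.

Finally, our norms lack the symmetries of the tensor spectral, nuclear, and cut norms, and the results here do not determine the polynomial-time distortion of those norms. Invariance under coordinate permutations or mode-wise rotations is a natural candidate for the additional hypothesis under which low-degree reverse gaps do imply hardness.

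\appendix

\section{Additional Lemmas}\label{sec:lemmas}

This section proves the smoothing lemma used in Theorem~\ref{thm_framework}. We first show that one application of noise splits a positive semidefinite function into a square and a smaller positive semidefinite remainder.

\begin{lemma}\label{lem_remainder}
Let $A:\{\pm1\}^n\to\mathbb S_+^R$, let $F=A^{1/2}$ pointwise, and let $T=T_\sigma$ for some $\sigma\in[0,1]$. Then $A'=TA-(TF)^2$ is pointwise positive semidefinite, and
\[
\|A'\|_{L^2}^2\le\tfrac13\|A\|_{L^2}^2.
\]
\end{lemma}

\begin{proof}
We use a standard variant of the Powers--St{\o}rmer inequality: for $X,Y\succeq0$,
\begin{equation}\label{eq_powers}
\|(X-Y)^2\|_F\le\|X^2-Y^2\|_F.
\end{equation}
To verify it, let $(v_i)$ be an orthonormal eigenbasis of $X-Y$ with eigenvalues $\nu_i$. Then $v_i^\top(X^2-Y^2)v_i=\nu_i\,v_i^\top(X+Y)v_i$ and $v_i^\top(X+Y)v_i\ge|\nu_i|$. Hence $\|X^2-Y^2\|_F^2\ge\sum_i\nu_i^4$.

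Fix $x$,ules let $x',x''$ be independent noisy copies of $x$. Then
\[
A'(x)=\tfrac12\E\bigl(F(x')-F(x'')\bigr)^2\succeq0.
\]
Jensen's inequality and \eqref{eq_powers} give
\[
\|A'(x)\|_F^2\le\tfrac14\E\|A(x')-A(x'')\|_F^2
=\tfrac12\bigl(\E\|A(x')\|_F^2-\|TA(x)\|_F^2\bigr).
\]
Also $0\preceq A'(x)\preceq TA(x)$, so $\|A'(x)\|_F\le\|TA(x)\|_F$. Therefore $3\|A'(x)\|_F^2\le\E\|A(x')\|_F^2$. Averaging over $x$ finishes the proof.
\end{proof}

The next lemma approximates a noisy function by a polynomial in $L^4$. Its proof is a version of the holomorphic semigroup argument that \citet{mendelnaor} used for tail spaces.

\begin{lemma}\label{lem_truncation}
Let $F$ be a function on $\{\pm1\}^n$ whose values are real symmetric matrices, and let $\tau\in(0,1)$. For every integer $D\ge0$, there is a function $G$ of degree at most $D$, with real symmetric values, such that
\[
\|T_{1-\tau}F-G\|_{L^4}\le\tau^{-4}e^{-\tau^4D}\|F\|_{L^4}.
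\]
\end{lemma}

\begin{proof}
Let $u,v$ be vectors in a complex Hilbert space, let $\xi$ be a uniform sign, and let $z\in\mathbb C$ satisfy $|z|^2\le1/3$. Then
\[
\E\|u+z\xi v\|^4\le\|u\|^4+6|z|^2\|u\|^2\|v\|^2+|z|^4\|v\|^4
\le(\|u\|^2+\|v\|^2)^2\le\E\|u+\xi v\|^4.
\]
Thus, on one bit, $T_z$ is a contraction of Hilbert-valued $L^4$. On one bit, $T_z$ is affine in $z$ and $T_1$ is the identity. It is therefore a contraction for every $z$ in
\[
\mathcal D=\conv\bigl(\{|z|^2\le1/3\}\cup\{1\}\bigr).
\]
Applying this to one coordinate at a time gives the same conclusion on $\{\pm1\}^n$.

Let $\varphi(\zeta)=1-(1-\zeta)^{1/4}$ for $|\zeta|<1$. Each value has the form $1-\varrho e^{i\omega}$ with $0\le\varrho\le6/5$ and $|\omega|\le\pi/8$. Since
\[
\bigl|1-\tfrac65e^{i\omega}\bigr|^2\le\tfrac{61}{25}-\tfrac{12}5\cos\tfrac\pi8<\tfrac13,
\]
the map $\varphi$ takes values in $\mathcal D$.

Expand $T_{\varphi(\zeta)}F=\sum_{j\ge0}\zeta^j\Theta_j$. Cauchy's estimate gives $\|\Theta_j\|_{L^4}\le\|F\|_{L^4}$. Because $\varphi(0)=0$ and $\varphi$ has real Taylor coefficients, $\Theta_j$ is a real linear combination of $F_{=0},\ldots,F_{=j}$. Finally, $\varphi(1-\tau^4)=1-\tau$. Take $G=\sum_{j\le D}(1-\tau^4)^j\Theta_j$ and sum the geometric tail.
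\end{proof}

\begin{lemma}[Smoothing]\label{lem_smoothing}
There is a universal constant $C_0$ such that the following holds. Let $\theta\in(0,1)$, and let $A$ be a function on $\{\pm1\}^n$ whose values are positive semidefinite matrices of a fixed size at most $R$. Then there is a function $S$ with positive semidefinite values such that
\[
\deg S\le\frac{C_0}2\left(\frac{\log(2R)}{1-\theta}\right)^5,
\qquad
\|T_\theta A-S\|_{L^2}\le\frac{\|A\|_{L^2}}{2R}.
\]
\end{lemma}

\begin{proof}
Let $m=\lceil2\log_3(4R)\rceil$ and $\tau=1-\theta^{1/m}$, so that $\tau\ge(1-\theta)/m$. Write $T=T_{1-\tau}$. Starting from $A_0=A$, define
\[
F_j=A_j^{1/2},\qquad A_{j+1}=TA_j-(TF_j)^2.
\]
By Lemma~\ref{lem_remainder}, these functions are well defined and $\|A_j\|_{L^2}\le3^{-j/2}\|A\|_{L^2}$. Telescoping gives
\[
T_\theta A=A_m+\sum_{j=0}^{m-1}T^{m-1-j}\bigl[(TF_j)^2\bigr].
\]

Set $\eta=1/(32R^{3/2})$ and $D=\lceil\tau^{-4}\log(\tau^{-4}/\eta)\rceil$. Lemma~\ref{lem_truncation} provides symmetric matrix-valued functions $G_j$ of degree at most $D$ with $\|G_j-TF_j\|_{L^4}\le\eta\|F_j\|_{L^4}$. By H\"older's inequality,
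\[
\|G_j^2-(TF_j)^2\|_{L^2}\le3\eta\|F_j\|_{L^4}^2
=3\eta\|\tr A_j\|_{L^2}\le3\eta\sqrt R\,\|A_j\|_{L^2}.
\]
Define $S=\sum_{j<m}T^{m-1-j}[G_j^2]$. It has positive semidefinite values and degree at most $2D$. Since $\sum_{j\ge0}3^{-j/2}<8/3$,
\[
\|T_\theta A-S\|_{L^2}\le\bigl(3^{-m/2}+8\eta\sqrt R\bigr)\|A\|_{L^2}\le\frac{\|A\|_{L^2}}{2R}.
\]
Both $\tau^{-1}$ and $\log(\tau^{-4}/\eta)$ are $O(\log(2R)/(1-\theta))$, which gives the degree bound.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop_matroid}}\label{sec_proof_matroid}

\begin{proof}
Reveal the points $(a,x_a)$ in a fixed order. Call a point \emph{dependent} if its vector lies in the span of the vectors of the earlier points, and let $Z$ be the number of dependent points.

Condition on the points revealed before $(a,x_a)$. There are fewer than $q=h^2$ of them, so some nonzero polynomial $G(X,Y)$, of degree less than $h$ in each variable, vanishes at all of them. Their first coordinates differ from $a$. After dividing $G$ by the largest possible power of $X-a$, it therefore still vanishes at these points, and $G(a,Y)$ is a nonzero polynomial with fewer than $h$ roots. If $G(a,x_a)\ne0$, then the new point is not dependent. Hence its conditional probability of being dependent is at most $h/q$.

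It follows that $Z$ is stochastically dominated by a binomial variable with mean $h$. In particular,
\[
\E Z\le h,\qquad \E Z^2\le h^2+h,\qquad \QQ(Z>2h)\le e^{-h/3}.
\]
The points that are not dependent form an independent set. Any set of at most $h$ points with distinct first coordinates is also independent, by the Vandermonde determinant. Thus $\gr(x)$ is a disjoint union of at most $1+\lceil Z/h\rceil$ independent sets. Each of their indicator vectors has norm at most one, so
\[
\|y(x)\|_M\le1+\lceil Z/h\rceil\le2+Z/h.
\]
The three bounds under the null follow.

For $c\in\mathcal C_k$ and $0\le i,j<h$, the polynomial $X^ic(X)^j$ has degree at most $(h-1)k$. The matrix whose rows are the vectors associated with $\gr(c)$ therefore has rank at most $(h-1)k+1\le hk$. Taking $S=\gr(c)$ in \eqref{eq_matroid_norm} gives $\|y(c)\|_M\ge q/(hk)=h/k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_computable}}\label{sec_proof_computable}

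We use two results from \citet{gls}. First, a rational-valued submodular function given by a value oracle can be minimized in oracle-polynomial time (Chapter~10). Second, suppose that a convex body is given by a weak membership oracle, together with a ball contained in it and a ball containing it. Then the maximum of a linear function over the body can be computed to any prescribed additive error in oracle-polynomial time (Section~4.3). The running time is polynomial in the dimension and in the encoding lengths of the balls, the objective, and the error. Both algorithms are deterministic.

\begin{proof}
The characters $x\mapsto\psi(\sum_au_ax_a)$, where $u\in\F^\F$ has at most $j$ nonzero entries, form a basis of $\mathcal F_j$. There are at most $q^{2j}$ of them. We represent $\Lambda$ by its values on the nontrivial characters in $\mathcal F_{2t}$. The number of coordinates is at most
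\[
q^{4t}=k^{16t}\le p^8,
\]
and the number of cylinders in \eqref{eq_rank_constraints} is at most $(q^2+1)^{2t-1}\le p^{9}$. The origin represents expectation under $\QQ$.

\emph{An outer ball.}
Condition~\eqref{eq_positivity} says that the moment matrix $(\Lambda(\chi\chi'))$, indexed by the characters in $\mathcal F_t$, is positive semidefinite. Its diagonal entries equal one, and every coordinate of $\Lambda$ occurs among its entries. Thus all coordinates lie in $[-1,1]$, and $\mathcal L$ is compact and convex.

\emph{An inner ball.}
Suppose that every coordinate of $\Lambda$ is at most $q^{-4t}$ in absolute value. The moment matrix has at most $q^{2t}$ rows, so it is diagonally dominant and \eqref{eq_positivity} holds.

Let $\sigma$ fix at most $2t-1$ symbols. The fixed points form an independent set, because $2t-1\le h$. The vector $\E_\QQ[y\mid\sigma]$ is bounded coordinatewise by their indicator plus $\E_\QQ y$. By Proposition~\ref{prop_matroid}, its matroid norm is at most four. Consequently, for nonempty $S$, both
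\[
I_\sigma\qquad\text{and}\qquad I_\sigma\cdot\bigl(5\rk(S)-|\gr(x)\cap S|\bigr)
\]
have mean at least $q^{-2t}$ under $\QQ$.

The Fourier coefficients of a cylinder indicator have absolute sum one, so those of each displayed function have absolute sum at most $5q+q^2\le q^3$. Replacing $\E_\QQ$ by $\Lambda$ changes either value by at most $q^{3-4t}\le q^{-2t}$. The constraint for $S=\emptyset$ is trivial. Hence \eqref{eq_rank_constraints} holds and $\Lambda\in\mathcal L$.

\emph{Membership.}
For rational $\Lambda$, condition~\eqref{eq_positivity} can be decided by Gaussian elimination. For each cylinder, we check that $\Lambda(I_\sigma)\ge0$ and then minimize
\[
S\longmapsto5\Lambda(I_\sigma)\rk(S)-\sum_{e\in S}\Lambda(I_\sigma y_e).
\]
This function is submodular, and it can be evaluated by linear algebra over $\F$. Thus membership in $\mathcal L$ is decidable in polynomial time.

\emph{Evaluation.}
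The field $\F$, the multiset $H$, and the characters $\widehat\mu_w$ can all be constructed in time polynomial in $p$. The set $B$ is symmetric, compact, and convex, with $[-1/p,1/p]^p\subseteq B\subseteq[-1,1]^p$. Its dual norm is
\[
\|z\|_B^*=\max\Bigl\{\frac{\|z\|_1}p,\ \max_{\Lambda\in\mathcal L}|\langle z,\Lambda(\widehat\mu)\rangle|\Bigr\}.
\]
Two linear optimizations over $\mathcal L$ evaluate this quantity to any prescribed accuracy. This gives a weak membership oracle for the polar body $B^\circ$, which contains the $\ell_1$ ball of radius one and is contained in the $\ell_1$ ball of radius $p$. One further linear optimization, now over $B^\circ$, evaluates $\|z\|_B$. None of the polynomial bounds above depends on $b$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_amplification}}\label{sec_proof_amplification}

\begin{proof}
Fix $c\in\mathcal C_k$ and $\Lambda\in\mathcal L$. Let
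\[
\alpha(x)=\frac{|\gr(x)\cap\gr(c)|}q
\]
be the fraction of symbols on which $x$ and $c$ agree. Since $\F$ has characteristic two, orthogonality of characters gives
\begin{equation}\label{eq_alpha}
\alpha(x)=\frac1{q^2}\sum_{v\in\F^2}\chi_v(x+c).
\end{equation}

\emph{Step 1: moments of the agreement.}
For $1\le j\le2t$, the function $\alpha^{j-1}$ is a nonnegative combination of indicators of cylinders fixing at most $j-1$ symbols. Apply \eqref{eq_rank_constraints} with $S=\gr(c)$ to each cylinder. With $\lambda_c=5\rk(\gr(c))/q$, we obtain $\Lambda(\alpha^j)\le\lambda_c\Lambda(\alpha^{j-1})$. Proposition~\ref{prop_matroid} gives $0<\lambda_c\le\lambda$, and therefore
\begin{equation}\label{eq_alpha_moments}
\Lambda(\alpha^j)\le\lambda^j,\qquad0\le j\le2t.
\end{equation}

\emph{Step 2: expansion into intervals.}
Equip $\R^\Gamma$ with the inner product given by the uniform probability measure, and let $\one$ be the constant function. Let $W$ be the average of the translations by elements of $H$, let $J$ be the orthogonal projection onto $\one$, and put $N=W-J$. Because $H$ is $\lambda$-biased, $\|N\|_{\mathrm{op}}\le\lambda$.

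Let $U_i=U_i(x)$ be the diagonal operator that multiplies the coordinate $g\in\Gamma$ by the sign $\chi_{g[i]}(x+c)$. By \eqref{eq_estimator},
\[
\kappa(x):=L_c(\widehat\mu(x))=\langle\one,U_1WU_2W\cdots WU_t\one\rangle,
\]
and $L_c(\Lambda(\widehat\mu))=\Lambda(\kappa)$. For an interval $I=\{i,\ldots,i'\}$, put
\[
\beta_I(x)=\langle\one,U_iNU_{i+1}N\cdots NU_{i'}\one\rangle\in\mathcal F_{|I|}.
\]
Substituting $W=J+N$ gives
\begin{equation}\label{eq_intervals}
\kappa=\sum_{\mathcal I}\prod_{I\in\mathcal I}\beta_I,
\end{equation}
where $\mathcal I$ ranges over the $2^{t-1}$ partitions of $\{1,\ldots,t\}$ into intervals.

\emph{Step 3: short intervals.}
If $|I|=1$, then $\beta_I=\alpha$ by \eqref{eq_alpha}. We claim that $\beta_I$ is identically zero when $2\le|I|\le b$.

The operator $N$ is a linear combination of translations whose coefficients sum to zero. Replace each occurrence of $N$ in $\beta_I$ by one fixed translation. The resulting expression has the form
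\[
\frac1{|\Gamma|}\sum_{g\in\Gamma}\ \prod_{i\in I}\chi_{(g+d_i')[i]}(x+c)
\]
for fixed elements $d_i'\in\Gamma$. The indices in $I$ are distinct modulo $b$, so the points $(g+d_i')[i]$ are independent and uniform on $\F^2$ when $g$ is uniform. The expression thus equals $\alpha(x)^{|I|}$, whichever translations were chosen. Summing against the coefficients of $N$ proves the claim.

\emph{Step 4: long intervals.}
It remains to consider partitions consisting of $j$ singletons and $m$ intervals of length greater than $b$. Since $t=b^2$, we have $m<b$. The corresponding term of \eqref{eq_intervals} is $\alpha^j\beta$, where $\beta\in\mathcal F_{t-j}$ is the product of the $\beta_I$ over the long intervals. We show that
\begin{equation}\label{eq_beta_moment}
\Lambda(\beta^2)\le\lambda^{2(t-j-m)}.
\end{equation}

This is immediate if $m=0$. Otherwise, concatenate the operator products of the long intervals, inserting $J$ between consecutive intervals. This expresses $\beta$ as $\langle\one,V\one\rangle$, where $V$ is a product of $t-j$ sign operators $U_i$, of $t-j-m$ copies of $N$, and of $m-1$ copies of $J$.

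Let $v=v(x)\in\R^\Gamma$ have entries in $\mathcal F_t$, and let $M$ be a fixed operator with $\|M\|_{\mathrm{op}}\le\nu$. Then
\[
\nu^2\|v\|^2-\|Mv\|^2=\bigl\|(\nu^2I-M^*M)^{1/2}v\bigr\|^2
\]
is a sum of squares of elements of $\mathcal F_t$. By \eqref{eq_positivity}, $\Lambda(\|Mv\|^2)\le\nu^2\Lambda(\|v\|^2)$. Moreover, $\|U_iv\|^2=\|v\|^2$ as functions of $x$. Apply these two facts successively to the factors in $\beta^2=\|JV\one\|^2$. Every intermediate vector has entries in $\mathcal F_t$, and \eqref{eq_beta_moment} follows.

\emph{Step 5: conclusion.}
Condition~\eqref{eq_positivity} implies the Cauchy--Schwarz inequality on $\mathcal F_t$. Combining it with \eqref{eq_alpha_moments} and \eqref{eq_beta_moment} gives
\[
|\Lambda(\alpha^j\beta)|\le\Lambda(\alpha^{2j})^{1/2}\Lambda(\beta^2)^{1/2}\le\lambda^{t-m}\le\lambda^{t-b}.
\]
Summing over \eqref{eq_intervals} yields $|\Lambda(\kappa)|\le2^{t-1}\lambda^{t-b}$. Since $\lambda=5/k$, this is at most $10^tk^{b-t}=s_p^{-1}$.
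\end{proof}

\renewcommand{\refname}{Additional Reference}
\end{document}
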